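# Decoding the Surface Code with Imperfectly Known Coherent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field theory and numerics suggest that Pauli corrections can decode the square-lattice surface code under coherent $Z$ rotations by any angle below $\pi/4$, provided that the angle is known. We ask how much of this knowledge is needed by a decoder that makes the best use of what it has. Assuming perfect syndrome measurements, we prove that independent uncertainty on each qubit creates a phase near $\pi/4$ in which every Pauli decoder fails. On the $L\times L$ torus at angle $\pi/4-\delta$, with $\delta$ small, a dephasing rate $p\ge C\delta^3\sqrt{\ln(1/\delta)}$ drives the optimal fidelity exponentially in $L$ to that of a random guess. For Gaussian angles with mean $\pi/4$ and small variance $g$, leaving a fraction $C\sqrt{g\ln(1/g)}$ of the variance unknown has the same effect. On large cylinders no longer than their circumference, we prove failure under the stronger condition $p\ge C\delta^2$. A uniform angle, in contrast, need not be known. If informed decoding on the torus succeeds uniformly on $[0,\theta_*]$, with $\theta_*<\pi/4$, then so does a decoder that sees only one syndrome.

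## I. Introduction

A decoder for the surface code infers a logical class from a syndrome, using a model of the noise [1]. For weak stochastic noise a rough model is enough. Coherent errors are more delicate, because the weight of each class is an interference sum whose terms depend on the rotation angles [2,3].

Yan, Bao and Vijay [4] derived a non-linear sigma model for this problem on the square lattice. They argued that a decoder which knows the angle may succeed for every $\theta<\pi/4$, and Refs. [5,6] support this conclusion. They also found that a decoder run with a slightly wrong angle enters a non-decodable thermal metal before $\pi/4$ is reached.

That decoder has two handicaps. It does not know the angle, and it treats a wrong value as exact. We ask what the first handicap costs by itself. Is there a failure that no decoder can avoid, and how much uncertainty does it take?

The answer depends on whether the uncertainty is local or global. Independent uncertainty on each qubit defeats every Pauli decoder on the torus near $\pi/4$, even when it is much smaller than the distance to $\pi/4$. One unknown angle shared by all qubits can be learned well enough from the syndrome being decoded.

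### A. Overview

Qubit $e$ suffers a rotation $e^{i\theta_eZ_e}$, and the decoder receives calibration data $d_e$. The pairs $(\theta_e,d_e)$ are independent for different qubits and have known laws. Syndrome measurements are perfect. Write

$$x_e+iy_e=\mathbb E\big[e^{2i\theta_e}\,\big|\,d_e\big],$$

and suppose that for every $e$

$$\mathbb E\,x_e^2\le a,\qquad \mathbb E\,(x_e^2+y_e^2)\le 1-q. \tag{1}$$

The parameter $a$ measures the distance from $\pi/4$, and $q$ measures the decoder's ignorance. Let $\mathcal F$ be the fidelity of the best Pauli decoder that uses the syndrome and the calibration data.

**Theorem 1.** *There are absolute constants $a_0,C_0>0$ with the following property. Suppose that (1) holds with $0<a\le a_0$ and*

$$q\ \ge\ C_0\,a^{3/2}\sqrt{\ln(1/a)}. \tag{2}$$

*Then, on the $L\times L$ torus with $L\ge a^{-2}$,*

$$\mathcal F\le \tfrac14+e^{-\sqrt a\,L}.$$

A random guess has fidelity $1/4$. Since the exponent in (2) exceeds one, any fixed relative ignorance $q/a$ is fatal close enough to $\pi/4$. For the cylinder of Ref. [4] we obtain a weaker condition.

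**Theorem 2.** *There is an absolute constant $C$ such that, if (1) holds with $q>0$ and $q\ge Ca$, then*

$$\mathcal F\le\tfrac12+e^{-qL/180}$$

*on every cylinder with rough boundaries whose circumference $L$ and length $T$ satisfy $C/q^2\le T\le L$.*

The last result concerns one unknown angle, with no other noise.

**Theorem 3.** *Let all qubits of the $L\times L$ torus, $L\ge3$, be rotated by the same angle $\theta\in[0,\theta_*]$, where $0<\theta_*<\pi/4$. Let $\Delta$ be the largest infidelity on this interval of the maximum-likelihood decoder that knows $\theta$. There is a Pauli decoder, depending only on $L$ and $\theta_*$, whose infidelity at every $\theta\in[0,\theta_*]$ is at most $C\Delta^{c\cos^6 2\theta_*}$. Here $C,c>0$ are absolute constants.*

To prove Theorem 1 we expand the class probabilities in stabilizers. Only terms containing a domain wall distinguish the classes. In cells of side $b\approx1/a$, ignorance suppresses a wall by a factor $e^{-cqb^2}$ per cell. The competing factor is a two-replica partition function, which we bound by $e^{O(1)}$ per cell.

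Over the whole torus this second factor would win. We therefore use two replicas only in a collar around the wall, and control the rest by the positivity of a density matrix. The collar has a width of order $(\ln b)/(qb)$ cells. Comparing this width with $qb^2$ gives (2).

The closest earlier work is by Behrends and Béri [7]. Their simulations and phenomenological field theory indicate that a small incoherent component turns the large-angle coherent regime into an ordinary non-decodable phase. Theorems 1 and 2 prove such an instability and bound the noise that it requires. The rigorous result of Tamiya and Koashi [8] concerns successful decoding at small known angles. We know of no earlier proof that a coherent rotation makes arbitrarily weak dephasing uncorrectable on an interval of angles.

Several ingredients come from elsewhere. The relation between decoding and single-qubit measurements appears in Refs. [2,9]. Loop representations of Pauli measurements on the toric code are developed in Ref. [10], and the loops below are those of the Manhattan mirror model [11]. Our choice of collar adapts region growing from graph partitioning [12]. Theorem 3 is in the spirit of universal decoding [13].

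### B. Organization

Section II defines the problem and gives examples. Section III introduces the stabilizer expansion, and Sec. IV proves the two-replica bound. Sections V and VI prove Theorems 1 and 3. Section VII discusses the results, and Appendix A proves Theorem 2.

## II. Setup

The $L\times L$ toric code has $N=2L^2$ qubits on edges, with generators $A_v=\prod_{e\ni v}X_e$ and $B_p=\prod_{e\in p}Z_e$. Let $|\psi_0\rangle$ be the logical state $|{+}{+}\rangle$. Put $|\psi_\alpha\rangle=\bar Z^\alpha|\psi_0\rangle$, where $\bar Z^\alpha$, $\alpha\in\mathbb Z_2^2$, are the logical $Z$ strings. The letters $C,c$ denote positive absolute constants whose values may change.

### A. Pauli decoding

The error is $U=\prod_e e^{i\theta_eZ_e}$. For each syndrome $s$, fix a $Z$ string $Z_s$ that produces it. The recovery $\bar Z^\alpha Z_s$ has weight

$$\mathcal Q_{\alpha,s}=|\mathcal Z_{\alpha,s}|^2,\qquad \mathcal Z_{\alpha,s}=\langle\psi_\alpha|Z_sU|\psi_0\rangle .$$

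A decoder $\alpha(s,d)$ has fidelity $\mathbb E\sum_s\mathcal Q_{\alpha(s,d),s}$. The optimum over all decoders is

$$\mathcal F=\mathbb E\sum_s\max_\alpha\mathbb E[\mathcal Q_{\alpha,s}\,|\,d].$$

### B. Error models

Two cases illustrate Theorem 1.

*(1) A known rotation with dephasing.* Let $\theta_e=\pi/4-\delta$, shifted by $\pi/2$ with probability $p\le1/2$. Then (1) holds with $a=4\delta^2$ and $q=2p$. For small $\delta$, decoding fails once $p\ge C\delta^3\sqrt{\ln(1/\delta)}$. Thus every $p>0$ gives a non-decodable window

$$|\theta-\pi/4|\le c\,\frac{p^{1/3}}{\ln^{1/6}(1/p)}.$$

For small $p$, undoing the known rotation before measuring the syndrome would make the noise correctable [1].

*(2) Partly known Gaussian angles.* Let $\theta_e$ be Gaussian with mean $\pi/4$ and small variance $g$, as in Ref. [4]. Suppose that it is the sum of a known Gaussian part and an independent unknown part of variance $rg$. Then (1) holds with $a=4g$ and $q=1-e^{-4rg}$. Decoding fails once $r\ge C\sqrt{g\ln(1/g)}$.

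## III. Statistical mechanics of decoding

This section writes the fidelity as a sum over stabilizers and identifies the terms that depend on the logical class.

### A. Stabilizer expansion

Imagine measuring every qubit in the $X$ basis, with outcomes $m_e=\pm1$. The state $|\psi_0\rangle$ is the uniform superposition of the states $B|+\rangle^{\otimes N}$, where $B$ ranges over the group $\mathcal B$ generated by the plaquettes. Hence

$$|\langle m|U|\psi_\alpha\rangle|^2=\mathcal Q_{\alpha+\beta,s}/|\mathcal B|$$

when the string $\{e:m_e=-1\}$ has syndrome $s$ and class $\beta$.

Put $f_\alpha=2^N\,\mathbb E\big[|\langle m|U|\psi_\alpha\rangle|^2\,\big|\,d\big]$, and let $\langle\cdot\rangle$ denote the average over $d$ and over uniform $m$. Each syndrome arises from $4|\mathcal B|$ records, and $\langle f_0\rangle=1$. Therefore

$$\mathcal F=\tfrac14\big\langle\max_\alpha f_\alpha\big\rangle\le\tfrac14+\tfrac14\sum_{\alpha\ne0}\big\langle|f_\alpha-f_0|\big\rangle. \tag{3}$$

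Given $d$, the rotation followed by the measurement is the product POVM

$$\Pi_m=\bigotimes_e\frac{1+m_e(x_eX+y_eY)}2 .$$

Let $\mathcal S$ be the stabilizer group of $|\psi_0\rangle$, which includes the logical $X$ strings. Let $\chi_\alpha(P)=\pm1$ be the commutation sign of $P$ with $\bar Z^\alpha$. Then

$$f_\alpha=\sum_{P\in\mathcal S}\chi_\alpha(P)\operatorname{tr}(P\,\Pi_m). \tag{4}$$

Up to a sign, each trace is a product of factors $1$, $m_ex_e$, $m_ey_e$, $0$ for $P_e=I,X,Y,Z$, respectively. We call $P$ *admissible* if it has no factor $Z$. Only admissible strings contribute.

### B. Colorings

Take coordinates $(u_1,u_2)$ along the diagonals of the lattice. The qubits become the *sites* of $\mathbb Z^2/\langle(L,L),(L,-L)\rangle$. The generators become the unit squares, with vertex and plaquette faces alternating. We call the nearest-neighbor bonds of this lattice *links*.

Let $\mathcal N$ be the group of Pauli strings, modulo phases, that commute with all generators. It contains $\mathcal S$ with index 4.

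Lift $P\in\mathcal N$ periodically to the plane, where it is a possibly infinite product of generators. Color a link 1 if exactly one of its two faces occurs in the product, and 0 otherwise. The coloring is unique up to a global flip. The four links at $e$ determine $P_e$:

- For $I$, they all have the same color.
- For $Y$, the horizontal links have one color and the vertical links have the other.
- For $X$, the two links bordering one vertex face have one color, and the remaining two have the other. The color thus changes along both the row and the column.
- For $Z$, the same holds with plaquette faces.

Translation by a period of the torus preserves or flips the coloring. The strings with periodic colorings form a subgroup of index at most 4 in $\mathcal N$.

For $P\in\mathcal S$, the $Z$ part is a product of plaquettes on the torus. The coloring is then periodic exactly when the $X$ part is a product of vertex operators on the torus. This is the case exactly when $\chi_\alpha(P)=1$ for all $\alpha$.

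### C. Domain walls

Fix an integer $b\ge288$, and let $L\ge b^2$. Divide $\mathbb Z$ periodically into intervals with lengths in $[b,2b]$, using $M\ge L/(2b)$ intervals per period $L$. Products of intervals are *cells*, labeled by $(i,j)\in\mathbb Z^2/\langle(M,M),(M,-M)\rangle$. Distances and clusters of cells refer to the sup-metric on labels. Let $\Sigma$ be the connected set of at most $4M$ cells with $i\equiv0$ or $j\equiv0$ modulo $M$.

Suppose that a string has $\sigma$ non-identity factors in a cell, $k$ of which are $X$. Its *load* there is

$$h=k+\sigma/b .$$

Loads add over cells. A cell is *heavy* if $h\ge b/16$, and *light* otherwise.

**Lemma 1.** *(a) The sum of $b^{-66h}$ over the distinct restrictions of admissible $P\in\mathcal N$ to a given cell is at most $e^8$.*

*(b) If $P\in\mathcal S$ is admissible and $\chi_\alpha(P)=-1$ for some $\alpha$, then a cluster of at least $M$ heavy cells meets $\Sigma$.*

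*Proof.* A *segment* is a row or column of a cell, together with its two end links. There are at most $4b$ segments in a cell. A segment without an $X$ has constant color, and we call it unbroken.

A light cell has more than $b/2$ unbroken rows and more than $b/2$ unbroken columns. At least $b/4$ unbroken rows share a color, which we call the color of the cell. Unbroken segments of different colors cross at a $Y$. Hence at most $4\sigma/b<b/4$ unbroken columns have the other color.

At least $b/4$ unbroken columns therefore have the color of the cell, and so at most $4\sigma/b$ unbroken rows have the other color. The number of segments that are not entirely of the cell's color is at most

$$2k+8\sigma/b\le8h<b/2. \tag{5}$$

(a) Flip the coloring, if needed, so that a light cell has color 0. Let $r$ count the segments whose first link has color 1. Then $r\le64h$, by (5) for a light cell and by $r\le4b$ for a heavy one. These $r$ segments and the $k$ positions of the $X$ factors determine the restriction. Since $r+2k\le66h$, the sum is at most

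$$(1+b^{-1})^{4b}(1+b^{-2})^{4b^2}\le e^8 .$$

(b) Work in the plane. Two light cells with a common side share at least $b$ links. By (5) they have the same color.

Suppose that all heavy clusters are finite. By periodicity their diameters are bounded. A rectangle with no heavy crossing in one direction has a side-connected light crossing in the other [14]. So every large rectangle has light crossings in both directions, and the light cells have exactly one infinite side-connected component. This component has a single color and is invariant under the periods. The coloring is then periodic, contrary to the hypothesis.

There is thus an infinite heavy cluster, and it must meet the lift of $\Sigma$. Take a shortest path in it that joins two cells differing by a nonzero period. The path has at least $M$ steps. By minimality, its cells other than the last are distinct on the torus. ∎

## IV. Two-replica bound

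We now bound the second moment of the expansion in a region $\Lambda$ made of $|\Lambda|$ cells. Although each cell has of order $b^2$ qubits, it contributes only a constant factor. We then show how to use this bound inside a larger system. Write $\mathcal N_\Lambda$ and $\mathcal S_\Lambda$ for the subgroups supported in $\Lambda$.

### A. Counting loops

Given numbers $0\le a_e\le2/b$, define $w(P)=\prod_ew_e(P_e)$, where

$$w_e(I)=1,\qquad w_e(X)=\sqrt{a_e},\qquad w_e(Y)=\sqrt{1-a_e},\qquad w_e(Z)=0 .$$

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, for every Pauli string $P^0$ on $\Lambda$,*

$$\sum_{\substack{P,P'\in P^0\mathcal N_\Lambda\\ \operatorname{supp}P=\operatorname{supp}P'}}w(P)\,w(P')\le C_1^{|\Lambda|}. \tag{6}$$

*Proof.* Put $n=|\Lambda|$, so that $\Lambda$ has at most $4b^2n$ sites. Independently at these sites, let $\omega_e=X$ with probability $a_e$, and $\omega_e=Y$ otherwise. Define the group

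$$G_\omega=\{g\in\mathcal N_\Lambda:\ g_e\in\{I,\omega_e\}\text{ for all }e\}.$$

*Interference terms.* In a nonzero term of (6), $PP'$ is a product of $Z$ operators over a set $\Gamma$. This set is an even subgraph of the original lattice, because $PP'\in\mathcal N$.

Fix $\Gamma$. Each site of $\Gamma$ contributes at most $(2/b)^{1/2}$ and allows two values of $P_e$. Every other site contributes $w_e(P_e)^2=\Pr(P_e\in\{I,\omega_e\})$. Two strings that agree on $\Gamma$ and satisfy $P_e\in\{I,\omega_e\}$ off $\Gamma$ differ by an element of $G_\omega$. Thus the sum in (6) is at most

$$\mathbb E|G_\omega|\ \sum_\Gamma(8/b)^{|\Gamma|/2}.$$

An even subgraph is an edge-disjoint union of simple cycles. These have length $l\ge4$, and at most $3^l$ of length $l$ pass through a given edge. Since $b\ge288$,

$$\sum_\Gamma(8/b)^{|\Gamma|/2}\le\exp\Big(4b^2n\sum_{l\ge4}(72/b)^{l/2}\Big)\le C^n .$$

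*Strands.* Pair the four links at each site of $\Lambda$. If $\omega_e=Y$, pair opposite links. If $\omega_e=X$, pair links that border the same vertex face. This joins the links into strands, and the coloring of any $g\in G_\omega$ is constant along them.

A strand either closes or ends at one of the at most $4n$ outside cells that share a side with $\Lambda$. All links of such a cell have one color, because $g$ is the identity there. Counting periodic colorings gives

$$|G_\omega|\le4\cdot2^{4n+\ell},$$

where $\ell$ is the number of closed strands. It remains to prove $\mathbb E\,2^\ell\le C^n$.

*Closed strands.* Some residue of $u_1$ modulo $L$ is taken by at most $4b^2n/L\le4n$ sites of $\Lambda$. Sever the right links of all sites with this residue. Do the same for $u_2$ and the upper links. This opens at most $8n$ closed strands and cuts the torus into two squares.

Reveal $\omega$ in each square, row by row from the bottom and from left to right within a row. Call a site *critical* if, just before it is revealed, its left and lower links are the two ends of one partial strand. The last site of a closed strand is critical and has $\omega_e=X$. Let $N_c$ count the critical sites, and let $\ell'$ count those with $\omega_e=X$. Then $\ell\le8n+\ell'$.

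Split each row of each cell at the cut and after every site with $\omega_e=X$. This gives at most $4bn+N_X$ pieces, where $N_X$ is the number of such sites.

Each piece contains at most one critical site. Indeed, suppose that $e$ is critical and is not last in its piece. Then $\omega_e=Y$, so the strand leaving $e$ to the right now has its far end on the upper link of $e$. This strand supplies the left link of every later site of the piece. Its far end is not the lower link of any of them.

It follows that $N_c\le4bn+N_X$. Whether a site is critical is decided before it is revealed, and $1+3a_e\le1+6/b$. Conditioning site by site therefore gives

$$\mathbb E\big[4^{\ell'}(1+6/b)^{-N_c}\big]\le1 .$$

By the Cauchy–Schwarz inequality,

$$\big(\mathbb E\,2^{\ell'}\big)^2\le\mathbb E\,(1+6/b)^{N_c}\le e^{24n}\,(1+12/b^2)^{4b^2n}\le e^{72n}.\qquad∎$$

### B. Restricting the replicas to a region

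Uncertainty in the angles leaves room to increase the weights. Suppose that $t\ge0$ satisfies, for all $e$,

$$a_e:=e^{2t+2t/b}\,\mathbb E\,x_e^2\le\frac2b,\qquad a_e+e^{2t/b}\,\mathbb E\,y_e^2\le1. \tag{7}$$

**Lemma 3.** *Assume (7). Let $\Lambda$ and $R$ be disjoint sets of cells, with $R$ containing every cell at distance 1 from $\Lambda$. Fix a Pauli string $\pi$ on $R$ and a set $\mathcal T$ of strings on $\Lambda$, each with load at least $h$. Then*

$$\Big\langle\Big|\sum_{P\in\mathcal S:\ P|_R=\pi,\ P|_\Lambda\in\mathcal T}\chi_\alpha(P)\operatorname{tr}(P\,\Pi_m)\Big|\Big\rangle\le4\,C_1^{|\Lambda|/2}e^{-th}.$$

*Proof.* Let $O$ be the set of qubits outside $\Lambda\cup R$. No generator meets both $\Lambda$ and $O$. If $P$ and $P'$ occur in the sum, then $PP'$ is the identity on $R$, so its restriction to $\Lambda$ lies in $\mathcal N_\Lambda$. The restrictions $P|_\Lambda$ therefore lie in one coset of $\mathcal N_\Lambda$, and in at most four cosets of $\mathcal S_\Lambda$.

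Fix one of these four cosets and a term $P^0$ belonging to it. Its terms are the strings $P^0gg'$, where $g$ ranges over a subset of $\mathcal S_\Lambda$ and $g'$ ranges over all of $\mathcal S_O$. Their sum factors as $\Phi\Psi$. The factor $\Phi$ involves only $\Lambda\cup R$, and

$$\Psi=\sum_{g'\in\mathcal S_O}\chi_\alpha(g')\operatorname{tr}\big(P^0_O\,g'\,\Pi_{m_O}\big)=2^{|O|}\operatorname{tr}\big(P^0_O\,\rho_O\,\Pi_{m_O}\big).$$

Here $\rho_O$ is the reduced state of $|\psi_\alpha\rangle$. The operators $\Pi_{m_O}$ form a POVM. For every $d$, the average of $|\Psi|$ over $m_O$ is thus at most $\|P^0_O\rho_O\|_1=1$. Hence $\langle|\Phi\Psi|\rangle\le\langle|\Phi|^2\rangle^{1/2}$.

In $\langle|\Phi|^2\rangle$, the average over $m$ leaves only pairs of strings with equal support. The factors from $R$ are at most 1. The average over $d$ factors over sites, and $|\mathbb E\,x_ey_e|^2\le\mathbb E\,x_e^2\ \mathbb E\,y_e^2$. By (7),

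$$(\mathbb E\,x_e^2)^{1/2}=e^{-t-t/b}\,w_e(X),\qquad(\mathbb E\,y_e^2)^{1/2}\le e^{-t/b}\,w_e(Y).$$

A pair with restrictions $P,P'$ to $\Lambda$ therefore contributes at most $e^{-2th}w(P)w(P')$. Lemma 2 completes the proof. ∎

## V. Fidelity with local uncertainty

We prove Theorem 1 by growing a region around each domain wall until its outer layer carries little load. Lemma 3 is then applied to each possible region.

### A. Parameters

Put

$$b=\lfloor1/a\rfloor,\qquad t=C_2\sqrt{\frac{\ln b}{b}},\qquad\gamma=\frac{t}{198\ln b},$$

where the absolute constant $C_2\ge96$ is chosen below. Take $a_0$ so small that $b\ge288$ and $t\le1/6$, and take $C_0=17C_2$. Then $L\ge b^2$, and (2) gives $q\ge6t/b$.

The first condition in (7) holds because $e^{4t}\le2$. The second holds because $e^{2t}-1\le4t$, so that

$$e^{2t}\,\mathbb E\,x_e^2+\mathbb E\,y_e^2\le1-q+4t/b\le e^{-2t/b}.$$

### B. Growing the collar

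For admissible $P\in\mathcal S$, let $H$ be the union of the heavy clusters that meet $\Sigma$. Let $\mathcal E$ be the set of such $P$ with $|H|\ge M$, and let $W_\alpha$ be the part of (4) coming from $\mathcal E$. By Lemma 1(b), $f_\alpha-f_0=W_\alpha-W_0$. Equation (3) gives

$$\mathcal F-\tfrac14\le\tfrac32\max_\alpha\langle|W_\alpha|\rangle. \tag{8}$$

For $P\in\mathcal E$, the set $K=\Sigma\cup H$ is connected, and its size $n$ satisfies $M\le n\le5|H|$. Thus

$$h(K)\ge b|H|/16\ge\max\{bn/80,\ L/32\}.$$

Let $K_j$ be the set of cells within distance $j$ of $K$. Let $J$ be the least $j\ge1$ for which

$$h(K_j\setminus K_{j-1})\le\gamma\,h(K_{j-1}).$$

Such a $j$ exists because the layers are eventually empty. Put $\Lambda=K_{J-1}$ and $R=K_J\setminus\Lambda$. The minimality of $J$ gives $h(\Lambda)\ge(1+\gamma)^{J-1}h(K)\ge\gamma J\,h(K)$. Averaging three lower bounds on $h(\Lambda)$, we obtain

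$$h(\Lambda)\ge\frac13\left(\frac{h(R)}\gamma+\frac{\gamma bJn}{80}+\frac L{32}\right). \tag{9}$$

The size of the region satisfies

$$|K_J|\le75Jn. \tag{10}$$

For $J\le n$, visit all of $K$ by a walk of at most $2n$ steps, and mark every $J$th cell. There are at most $3n/J$ marks. The balls of radius $2J$ about them cover $K_J$ and have at most $25J^2$ cells each. For $J>n$, the entire torus has only $2M^2\le2Jn$ cells.

### C. Summing over collars

Group the strings of $\mathcal E$ according to $K$, $J$ and $\pi=P|_R$. The construction examines only cells of $K_J$. Any admissible element of $\mathcal S$ that agrees with $P$ on $K_J$ therefore belongs to the same group. Inadmissible strings may be added freely, since their terms vanish. So each group has the form required by Lemma 3, with $h$ given by the right side of (9).

We have $t/(3\gamma)=66\ln b$. By Lemma 1(a),

$$\sum_\pi e^{-t\,h(R)/(3\gamma)}\le e^{8|R|}.$$

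There are at most $8^{2n}$ choices of $K$ with $n$ cells, as each is traced by a walk from a fixed cell of $\Sigma$. Also, $t\gamma b=C_2^2/198$. Using (10), we find

$$\langle|W_\alpha|\rangle\le4e^{-tL/96}\sum_{n,J\ge1}64^n\big(C_1^{1/2}e^8\big)^{75Jn}\exp\Big(-\frac{C_2^2\,Jn}{47520}\Big).$$

Choose $C_2$ so that the double sum is at most $1/6$. Then (8) gives

$$\mathcal F-\tfrac14\le e^{-tL/96}\le e^{-\sqrt a\,L},$$

which is Theorem 1. ∎

## VI. Fidelity with an unknown uniform angle

We turn to Theorem 3. A single syndrome determines $\theta$ to accuracy of order $N^{-1/2}$. The rotated state also changes appreciably on that scale, so continuity alone does not justify using the estimate. We use analyticity in $\theta$ instead.

The tool is the Remez inequality [15]. If $f$ is a polynomial of degree at most $k$, and $D$ is a subset of positive measure of an interval $I$, then

$$\max_I|f|\le\big(4|I|/|D|\big)^k\sup_D|f|. \tag{11}$$

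The complex case follows from the real one by considering $\operatorname{Re}(e^{i\phi}f)$.

No amplitude $\mathcal Z_{\alpha,s}(\theta)$ vanishes identically, since the shortest strings in a class contribute with the same phase. Hence $\Delta>0$. We may assume $\sqrt\Delta\le1/64$, as the theorem is otherwise trivial. Define the integer $k\ge1$ and the width $\eta$ by

$$64^{-k-1}<\sqrt\Delta\le64^{-k},\qquad\eta=\frac1{500}\sqrt{k/N}.$$

### A. One decoder for a short interval

Let $\mathcal Z(\theta)$ be the unit vector of all the amplitudes. Its $k$th derivative has norm $\|(\sum_eZ_e)^k\psi_0\|$.

In the state $|\psi_0\rangle$, the variables $Z_e$ on a forest are independent uniform signs. The $L^{2k}$ norm of a sum of $n$ such signs is at most $\sqrt{2kn}$. The edges of the torus split into four forests, so the norm of the derivative is at most $(8kN)^{k/2}$.

Consider an interval $I_j=[(j-1)\eta,(j+1)\eta]\cap[0,\theta_*]$ of positive length. Let $\tilde{\mathcal Z}$ be the Taylor polynomial of degree $k-1$ about $j\eta$. On $I_j$,

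$$\|\mathcal Z-\tilde{\mathcal Z}\|\le\frac{\eta^k(8kN)^{k/2}}{k!}\le64^{-k}. \tag{12}$$

For each $s$, some class $\alpha_j(s)$ is chosen by the informed decoder on a set $D_s\subset I_j$ of measure at least $|I_j|/4$. Let $\beta\ne\alpha_j(s)$. On at least half of $D_s$, the function $|\tilde{\mathcal Z}_{\beta,s}|^2$ is at most twice its mean over $D_s$. By (11),

$$\max_{I_j}|\tilde{\mathcal Z}_{\beta,s}|^2\le\frac{8\cdot32^{2k}}{|I_j|}\int_{D_s}|\tilde{\mathcal Z}_{\beta,s}|^2\,d\theta .$$

Sum over $s$ and $\beta\ne\alpha_j(s)$. At each angle, the right side includes only classes that the informed decoder rejects. By (12), the sum is at most

$$8\cdot32^{2k}\big(\sqrt\Delta+64^{-k}\big)^2\le32\cdot4^{-k}.$$

Applying (12) again, the decoder $\alpha_j$ has infidelity at most $49\cdot4^{-k}$ throughout $I_j$.

### B. Choosing the interval

Take $n=\lfloor L/3\rfloor^2\ge N/72$ vertices at mutual distance at least 3. Their stars form a forest. The product of any $r$ of their syndromes therefore has mean $\cos^{4r}2\theta$. These syndromes are thus independent, and each is violated with probability $\sin^2\varphi$, where $\cos2\varphi=\cos^42\theta$. On $(0,\theta_*]$,

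$$\frac{d\varphi}{d\theta}=\frac{4\cos^32\theta\,\sin2\theta}{\sqrt{1-\cos^82\theta}}\ge2\cos^32\theta_* .$$

Write the observed fraction of violations as $\sin^2\hat\varphi$, with $\hat\varphi\in[0,\pi/2]$. The relative entropy between Bernoulli laws whose angles $\varphi$ differ by $z$ is at least $-2\ln\cos z\ge z^2$. Chernoff's bound gives $\Pr(|\hat\varphi-\varphi|\ge z)\le2e^{-nz^2}$.

Let $\hat\theta\in[0,\theta_*]$ make $\varphi(\hat\theta)$ closest to $\hat\varphi$. Then

$$\Pr\big(|\hat\theta-\theta|\ge\eta/2\big)\le2e^{-ck\cos^62\theta_*}.$$

The decoder outputs $\alpha_j(s)$, where $j$ is the integer nearest to $\hat\theta/\eta$. If $|\hat\theta-\theta|<\eta/2$, then $\theta\in I_j$, and at most three intervals contain $\theta$. By a union bound, the infidelity is at most

$$147\cdot4^{-k}+2e^{-ck\cos^62\theta_*}.$$

Since $k\ge c\ln(1/\Delta)$, Theorem 3 follows. ∎

## VII. Discussion

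Imperfect knowledge of a coherent error has two distinct effects. Failure caused by a wrong uniform angle can be removed by changing the decoder, on any interval $[0,\theta_*]$ below $\pi/4$ where informed decoding succeeds uniformly. The failure in Theorems 1 and 2 affects every Pauli decoder. On the torus, an unknown Gaussian jitter of size $C\delta^{3/2}\ln^{1/4}(1/\delta)$ about the angle $\pi/4-\delta$ already causes it.

We have not proved that informed decoding succeeds near $\pi/4$, or that the mismatched decoder of Ref. [4] has a thermal metal. Our constants are far from optimal, so Theorems 1 and 2 describe scaling near $\pi/4$ and do not give useful numerical thresholds. Theorem 3 makes no claim about running time.

### Outlook

We do not expect the power $\delta^3$ to be sharp. The sigma model suggests a crossover length of order $\exp(C/\delta^4)$ [4,6], which points to an exponentially small tolerance for dephasing.

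It is also open whether (2) suffices on a cylinder or a planar patch. On the cylinder a logical operator can be carried by a single colored strand, so the wall of Lemma 1(b) need not be present.

## Appendix A: The cylinder

We prove Theorem 2. The sites are now the points with $1\le u_1-u_2\le2T-1$, modulo $(L,L)$, and cells are intersected with this strip. Regard each rough boundary as one vertex face. Join consecutive boundary sites $(u_1,u_2)$ and $(u_1+1,u_2+1)$ by a link. It serves as the missing upper or right link of the first site, and as the missing left or lower link of the second.

Sections III A and III B then hold with two logical classes. For $b^2\le T\le L$, the proof of Lemma 2 needs three changes.

1. At most $8n$ outside cells are linked to $\Lambda$.
2. Only the cut in $u_1$ is made. The cut cylinder is revealed in the same order, and each boundary link leads to a later row.
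3. The set $\Gamma$ may contain paths with both ends on the boundaries. Those with at least four edges are counted like cycles. The others have three edges and number at most $4bn$, so they contribute a factor at most $\exp[4bn(8/b)^{3/2}]\le C^n$.

Lemmas 2 and 3 therefore hold with a larger $C_1$.

Let $t\ge72$ be a large absolute constant, and put $b=\lceil4t/q\rceil\le5t/q$. If the constant in Theorem 2 is large enough, then $T\ge b^2$, $ae^{4t}\le2/b$ and $ae^{2t}\le q/2$. These inequalities imply (7).

Let $P\in\mathcal S$ be admissible, and call a cell *occupied* if it meets the support of $P$. Call two sites adjacent if they share a generator. The restriction of $P$ to each connected component of its support lies in $\mathcal N$.

A component with fewer than $b$ sites must contain an $X$. Otherwise, take its site farthest from the nearer boundary. The unit square just beyond that site meets the component in a single $Y$, and so anticommutes with it.

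Every site of the support thus has, within distance $b-1$, either an $X$ or $b$ sites of the support. Hence the occupied cells within distance 1 of any occupied cell carry a total load of at least 1.

Let $\Sigma$ now consist of the cells with $i\equiv0$ modulo $M$. It is connected, and it has at most $8M$ cells because $T\le L$. Let $H$ be the union of the occupied clusters that meet $\Sigma$. The previous paragraph gives $h(H)\ge|H|/9$. If $P$ anticommutes with the logical $Z$ string, then its $X$ part winds around the cylinder, and so $|H|\ge M$.

Group the terms with $|H|=n\ge M$ according to $H$. There are at most $C^n$ choices, since $H\cup\Sigma$ is connected and has at most $9n$ cells. Apply Lemma 3 with $\Lambda=H$ and $\pi=I$, taking $R$ to be the cells outside $H$ that lie in $\Sigma$ or touch $H$. As in (8), for large enough $t$,

$$\mathcal F-\tfrac12\le\sum_{n\ge M}C^ne^{-tn/9}\le e^{-tM/18}\le e^{-qL/180}.\qquad∎$$

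## References

[1] E. Dennis, A. Kitaev, A. Landahl and J. Preskill, "Topological quantum memory," J. Math. Phys. **43**, 4452 (2002).

[2] S. Bravyi, M. Englbrecht, R. König and N. Peard, "Correcting coherent errors with surface codes," npj Quantum Inf. **4**, 55 (2018).

[3] F. Venn, J. Behrends and B. Béri, "Coherent error threshold for surface codes from Majorana delocalization," arXiv:2211.00655.

[4] S. W. Yan, Y. Bao and S. Vijay, "Non-linear sigma model for the surface code with coherent errors," arXiv:2603.25665.

[5] Z. Yang, A. W. W. Ludwig and C.-M. Jian, "Decoding coherent errors in toric codes on honeycomb and square lattices: duality to Majorana monitored dynamics and symmetry classes," arXiv:2604.08650.

[6] X.-D. Dai, Z.-Q. Wan, X. Dai and G.-Y. Zhu, "Surface codes with coherent errors: optimal decoding and finite-size crossovers," arXiv:2611.13098.

[7] J. Behrends and B. Béri, "The surface code beyond Pauli channels: logical noise coherence, information-theoretic measures, and errorfield-double phenomenology," arXiv:2412.21055.

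[8] S. Tamiya and M. Koashi, "Proof of a positive coherent-error threshold for topological quantum codes," arXiv:2609.20708.

[9] F. Eckstein, B. Han, S. Trebst and G.-Y. Zhu, "Learning transitions of topological surface codes," arXiv:2512.19786.

[10] A.-R. Negari, S. Sahu and T. H. Hsieh, "Measurement-induced phase transitions in the toric code," Phys. Rev. B **109**, 125148 (2024); A.-R. Negari, S. Sahu, J. Behrends, B. Béri and T. H. Hsieh, "Critical non-equilibrium phases from noisy topological memories," arXiv:2601.10792.

[11] See L. Li, "Polynomial bound for the localization length of the Lorentz mirror model on the 1D cylinder," arXiv:2010.05900, and references therein.

[12] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," J. ACM **46**, 787 (1999).

[13] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," IEEE Trans. Inf. Theory **44**, 1726 (1998).

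[14] H. Kesten, *Percolation Theory for Mathematicians* (Birkhäuser, 1982), Chap. 2.

[15] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," Math. USSR Izv. **7**, 345 (1973).
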